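\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[mathscr]{eucal}
\usepackage{algorithm,algpseudocode}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\M}[1]{\mathbf{#1}}
\newcommand{\TX}{\boldsymbol{\mathscr{X}}}
\newcommand{\TM}{\boldsymbol{\mathscr{M}}}
\newcommand{\MPi}{\bm{\Pi}}
\newcommand{\MPhi}{\bm{\Phi}}
\newcommand{\Vl}{\bm{\lambda}}
\newcommand{\mi}{\mathbf{i}}
\newcommand{\Supp}{\mathcal{S}}
\newcommand{\Tra}{^{\mathsf{T}}}
\DeclareMathOperator{\diag}{diag}

\title{On Midpoints, Fitted Values, and\\ Alternating Poisson Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Alternating Poisson regression (CP-APR) is a standard method for
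  factoring tensors of sparse counts. Chi and Kolda showed that, when its
  subproblems are strictly convex and solved exactly, every limit point
  with positive weights is a Karush--Kuhn--Tucker (KKT) point. In this
  paper, we give a short, direct proof of their theorem. Comparing each
  update with the midpoint of its step shows that the fitted values at the
  nonzero counts change by amounts that tend to zero. A matrix inverse
  then recovers the updated factor from those values. The proof uses no
  compactness, extracts no further subsequences, and does not argue by
  contradiction. We also show that strict convexity can be dropped in the
  last two modes, but not in all modes.
\end{abstract}

\noindent\textbf{Key words.} Poisson tensor factorization, nonnegative
CANDECOMP--PARAFAC, nonlinear Gauss--Seidel, Kullback--Leibler divergence

\section{Introduction}
\label{sec:introduction}

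Counts indexed by several attributes, such as messages by sender,
recipient, and month, are often summarized by a low-rank tensor model. Such
a model is usually fitted one mode at a time. Our goal is to explain, as
simply as possible, why this procedure leads to stationary points of the
Poisson likelihood.

The data is a nonnegative $I_1 \times \cdots \times I_N$ tensor $\TX$ with
$N \geq 2$. A CANDECOMP--PARAFAC (CP) model with $R$ components has the form
\begin{equation}\label{eq:cp}
  \TM = \sum_{r=1}^R \lambda_r \,
  \M{a}^{(1)}_r \circ \cdots \circ \M{a}^{(N)}_r .
\end{equation}
Its parameters are the \emph{weights} $\lambda_r$ and the $I_n \times R$
\emph{factor matrices} $\M{A}^{(n)}$ with columns $\M{a}^{(n)}_r$. We call
its entries $m_\mi$ the \emph{fitted values}. The fit is measured by the
Kullback--Leibler (KL) objective
\begin{equation}\label{eq:f}
  f(\TM) = \sum_\mi \ell_\mi(m_\mi),
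  \qquad \ell_\mi(m) = m - x_\mi \log m .
\end{equation}
The CP-APR algorithm of Chi and Kolda \cite{ChKo12} minimizes $f$ over each
mode in turn. Their main convergence result \cite[Theorem~3.5]{ChKo12} says
that, under blockwise strict convexity, its limit points with positive
weights are KKT points.

The difficulty is that the $N$ modes are optimal at $N$ different moments
of a sweep. One must show that if the model at the start of a sweep tends
to a limit along some subsequence, then the models within the sweep tend to
the same limit.

\subsection{Contributions}

The theorem is due to Chi and Kolda. What we add is the following.
\begin{itemize}
\item We prove it in \S\ref{sec:convergence} from one scalar identity and
  one matrix formula. An update leaves the other factors unchanged and the
  fitted values at the nonzeros nearly unchanged, and the updated factor
  is an explicit continuous function of these two things. No convergence
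  theorem and no lemma of \cite{ChKo12} is used. Zero counts and limit
  points on the boundary need no special treatment.
\item We examine the hypotheses in \S\ref{sec:scope}, which the main proof
  does not need. The same argument works without strict convexity in the
  last two modes, and it covers the beta divergences mentioned in
  \cite{ChKo12}. A $2 \times 2 \times 2$ example shows that the theorem
  fails if strict convexity is removed altogether.
\end{itemize}

\subsection{Related Work}
\label{sec:related}

The proof in \cite{ChKo12} adapts that of Bertsekas and Tsitsiklis
\cite{BeTs89}. It first shows that the convex hull of a level set is
compact. It then supposes that the steps do not vanish, extracts a limiting
direction, and finds a segment on which $f$ is constant. Hansen, Plantenga,
and Kolda \cite{HaPlKo15} refer to that proof for the outer loop of their
Newton-based methods.

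The simplest earlier argument that we know is the one for general block
descent found in Tseng \cite[Theorem~4.1]{Ts01} and in Razaviyayn, Hong,
and Luo \cite[Theorem~2(b)]{RaHoLu13}; the latter framework is still used
for nonnegative factorizations \cite{HoSc26}. To run it for CP-APR, one
confines the iterates to a compact set on which $f$ is continuous and
extracts a limit for every stage of the sweep. One then shows that these
limits have equal objective values, that each solves a limiting subproblem,
and finally, by uniqueness, that they coincide. Our proof has no auxiliary
limits to construct or identify, since it computes the limit of each stage
outright. In exchange, it uses the fact that $f$ is a sum of losses of the
fitted values, whereas the general theorems allow other objectives.

The ingredients have precedents. Comparing a minimizer with a midpoint is
the classical device behind the projection theorem in Hilbert space, and it
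is familiar in the study of maximum likelihood over convex classes; see van
de Geer \cite{vdG93}. Controlling fitted values before parameters is done
by Luo and Tseng \cite{LuTs92} for convex coordinate descent. Closest in
spirit is the analysis of alternating least squares by Espig, Hackbusch,
and Khachatryan \cite{EsHaKh15}, who combine a formula for the decrease
with a rank condition and the continuity of a pseudoinverse. They rely on a
closed form for the update, which Poisson regression lacks, and on
compactness. Xu and Yin \cite{XuYi13} bound the steps by the decrease under
uniform blockwise strong convexity. For KL divergence, decrease bounds for
Newton steps are obtained from self-concordance in \cite{HiGi20,LeCoUc26}.
That two blocks can be exempted from strict convexity is known for general
block descent \cite{GrSc00,Ts01}, and cycling with three blocks goes back
to Powell \cite{Po73}.

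\section{Notation and Preliminaries}
\label{sec:notation}

\subsection{Notation}

We follow the notation of \cite{ChKo12}. Thus $\mi = (i_1,\dots,i_N)$ is a
multi-index, $\M{e}$ and $\M{E}$ are the all-ones vector and matrix, and
$\circ$ and $\odot$ are the outer and Khatri--Rao (columnwise Kronecker)
products. Inequalities and minima of matrices are entrywise. Once a mode
$n$ is fixed, we write $\mi = (i,j)$, where $i = i_n$ and $j$ enumerates
the remaining indices; this turns $\TM$ into its unfolding $\M{M}_{(n)}$.
The positions of the nonzeros, overall and in row $i$ of the unfolding, are
\[
  \Supp = \{ \mi \mid x_\mi > 0 \}
  \quad\text{and}\quad
  \Supp^{(n)}_i = \{ j \mid x_{ij} > 0 \}.
\]
Convergence of models means convergence of their weights and factor
matrices.

\subsection{The Poisson Loss}

For $\mi \notin \Supp$, we read \eqref{eq:f} as $\ell_\mi(m) = m$. For
$\mi \in \Supp$, we have $\ell_\mi(m) \to +\infty = \ell_\mi(0)$ as
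$m \downarrow 0$. Hence $f(\TM)$ is finite exactly when $m_\mi > 0$ on
$\Supp$. Every $\ell_\mi$ is convex and bounded below on $[0,\infty)$.

For $\mi \in \Supp$ and $m, m' > 0$, put $\rho = (m'-m)/(m'+m)$. Since
$1-\rho^2 = 4mm'/(m+m')^2$,
\begin{equation}\label{eq:scalar}
  \ell_\mi(m) + \ell_\mi(m') - 2\,\ell_\mi\Bigl(\frac{m+m'}{2}\Bigr)
  = -x_\mi \log(1-\rho^2) \geq x_\mi \rho^2 .
\end{equation}
For $\mi \notin \Supp$, the left-hand side is zero for all $m, m' \geq 0$.

\section{CP-APR and Its Convergence}
\label{sec:cpapr}

We recall the problem and the algorithm, and then prove the theorem.

\subsection{The Optimization Problem}
\label{sec:problem}

The problem is
\begin{equation}\label{eq:nlp}
  \min f(\TM) \quad \text{s.t.} \quad \Vl \geq 0, \quad
  \M{A}^{(n)} \geq 0, \quad \M{e}\Tra \M{A}^{(n)} = \M{e}\Tra
  \quad (n = 1,\dots,N).
\end{equation}
All models below are feasible. In each mode, \eqref{eq:cp} reads
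$\M{M}_{(n)} = \M{B}^{(n)} \MPi^{(n)}$, where
\[
  \M{B}^{(n)} = \M{A}^{(n)} \diag(\Vl), \qquad
  \MPi^{(n)} = \bigl( \M{A}^{(N)} \odot \cdots \odot \M{A}^{(n+1)} \odot
  \M{A}^{(n-1)} \odot \cdots \odot \M{A}^{(1)} \bigr)\Tra .
\]
The \emph{$n$th block function at $\TM$} is the convex function
\[
  f_n(\M{B}) = \sum_{ij} \ell_{ij}\bigl( (\M{B}\MPi^{(n)})_{ij} \bigr),
  \qquad \M{B} \geq 0 .
\]
We call it strictly convex if it is so on the set where it is finite.

Let $f(\TM)$ be finite. Each row of $\MPi^{(n)}$ sums to one, so
\begin{equation}\label{eq:Phi}
  \nabla f_n(\M{B}^{(n)}) = \M{E} - \MPhi^{(n)},
  \quad\text{where}\quad
  \phi^{(n)}_{ir} = \sum_{j \in \Supp^{(n)}_i}
  \frac{x_{ij}}{m_{ij}} \, \pi^{(n)}_{rj}.
\end{equation}
Thus $\M{B}^{(n)}$ minimizes $f_n$ over the nonnegative orthant if and only
if it meets the first-order condition
\begin{equation}\label{eq:opt}
  \min\bigl( \M{B}^{(n)},\, \M{E} - \MPhi^{(n)} \bigr) = 0 .
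\end{equation}

If \eqref{eq:opt} holds for every $n$, then $\TM$ is a KKT point of
\eqref{eq:nlp}. Indeed, by the chain rule,
\[
  \frac{\partial f}{\partial a^{(n)}_{ir}}
  = \lambda_r \bigl(1 - \phi^{(n)}_{ir}\bigr)
  \quad\text{and}\quad
  \frac{\partial f}{\partial \lambda_r}
  = \sum_i a^{(1)}_{ir} \bigl(1 - \phi^{(1)}_{ir}\bigr).
\]
By \eqref{eq:opt}, each of these derivatives is nonnegative and its product
with its own variable is zero. They therefore serve as the multipliers of
the nonnegativity constraints, with all other multipliers equal to zero.

\subsection{The Alternating Iteration}

Algorithm~\ref{alg:cpapr} is the exact version of CP-APR
\cite[Algorithm~1]{ChKo12}, with a name $\TM_{k,n}$ for each intermediate
model. By construction, $\TM_{k,n}$ satisfies \eqref{eq:opt} in mode $n$.
Of the initial guess we ask only that $f(\TM_0)$ be finite.\footnote{In
\cite{ChKo12}, $\TM_0$ lies in the convex hull of a level set of $f$. This
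is a special case: if a model $\bar{\TM}$ of that level set has coefficient
$\theta > 0$ in the convex combination, then the fitted values of $\TM_0$
are at least $\theta^{N+1} \bar m_\mi$, which is positive on $\Supp$.}

\begin{algorithm}[ht]
  \caption{CP-APR with exact updates}
  \label{alg:cpapr}
  \begin{algorithmic}[1]
    \For{$k = 0,1,2,\dots$}
      \State $\TM_{k,0} \gets \TM_k$
      \For{$n = 1,\dots,N$}
        \State $\M{B} \gets$ a minimizer of the block function $f_n$ at
          $\TM_{k,n-1}$
        \State $\lambda_r \gets \M{e}\Tra \M{b}_r$ and
          $\M{a}^{(n)}_r \gets \M{b}_r / \lambda_r$ for all $r$
          \Comment{any feasible column if $\lambda_r = 0$}
        \State $\TM_{k,n} \gets \TM_{k,n-1}$ with this $\Vl$ and
          $\M{A}^{(n)}$
      \EndFor
      \State $\TM_{k+1} \gets \TM_{k,N}$
    \EndFor
  \end{algorithmic}
\end{algorithm}

\subsection{Convergence Theory}
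\label{sec:convergence}

An update that gains little can change the fitted values on $\Supp$ only a
little. This requires no assumption on the model beyond a finite objective.

\begin{lemma}[Midpoint inequality]\label{lem:midpoint}
  If $f(\TM)$ is finite and $\TM'$ results from one exact update of $\TM$,
  then
  \[
    f(\TM) - f(\TM') \geq \sum_{\mi \in \Supp} x_\mi
    \left( \frac{m'_\mi - m_\mi}{m'_\mi + m_\mi} \right)^{2}.
  \]
\end{lemma}

\begin{proof}
  Averaging the old and new blocks gives a feasible block, whose tensor
  $\bar{\TM}$ has entries $(m_\mi + m'_\mi)/2$. By minimality, $f(\TM')$ is
  finite and at most $f(\bar{\TM})$. Hence
  $f(\TM) - f(\TM') \geq f(\TM) + f(\TM') - 2 f(\bar{\TM})$, and we apply
  \eqref{eq:scalar} to each term.
\end{proof}

Strict convexity ensures that these fitted values determine the block. The
following is the converse of \cite[Lemma~3.4]{ChKo12}.

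\begin{lemma}[Full row rank]\label{lem:rank}
  If $f(\TM)$ is finite and the block function $f_n$ at $\TM$ is strictly
  convex, then $\MPi^{(n)}(:,\Supp^{(n)}_i)$ has rank $R$ for every $i$.
\end{lemma}

\begin{proof}
  Let $\M{d}\Tra \MPi^{(n)}(:,\Supp^{(n)}_i) = 0$. Adding $t\,\M{d}\Tra$ to
  row $i$ of the positive matrix $\M{B}^{(n)} + \M{E}$ changes none of the
  logarithms in $f_n$. So $f_n$ is finite and affine in $t$ for small
  $|t|$, and strict convexity gives $\M{d} = 0$.
\end{proof}

We can now prove the main result. In \cite{ChKo12}, strict convexity is
assumed without reference to a particular model and is applied at the limit
point. We assume it only there.

\begin{theorem}[Convergence of CP-APR; Chi and Kolda]\label{thm:main}
  Let $\{\TM_k\}$ be generated by Algorithm~\ref{alg:cpapr} with
  $f(\TM_0)$ finite. Any limit point $\TM_*$ that has $\Vl_* > 0$ and
  strictly convex block functions $f_1,\dots,f_N$ is a KKT point of
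  \eqref{eq:nlp}.
\end{theorem}

\begin{proof}
  Let $\TM_k \to \TM_*$ as $k \to \infty$ in an index set $\mathcal{K}$.
  All limits are taken along $\mathcal{K}$.

  We begin with the fitted values. The objective never increases and each
  of its terms is bounded below. So each term is also bounded above, which
  keeps the fitted values on $\Supp$ away from zero and makes $f(\TM_*)$
  finite. Moreover, the decrease per update tends to zero. By
  Lemma~\ref{lem:midpoint}, so does
  $\rho = (m'_\mi - m_\mi)/(m'_\mi + m_\mi)$ for each $\mi \in \Supp$, and
  the ratio $m'_\mi/m_\mi = (1+\rho)/(1-\rho)$ across an update tends to
  one. Multiplying $n$ such ratios gives
  \begin{equation}\label{eq:fitted}
    (\TM_{k,n})_\mi \to (\TM_*)_\mi > 0
    \qquad \text{for } \mi \in \Supp \text{ and } n = 0,\dots,N.
  \end{equation}

  Next we show that $\TM_{k,n} \to \TM_*$, by induction on $n$. The case
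  $n=0$ is given. Suppose $\TM_{k,n-1} \to \TM_*$, and let
  $\M{B}_k, \MPi_k$ and $\M{B}_*, \MPi_*$ be the mode-$n$ matrices of
  $\TM_{k,n}$ and $\TM_*$. The $n$th update does not alter the other
  factors, so $\MPi_k \to \MPi_*$. Fix a row $i$, and let $\M{P}_k$ and
  $\M{P}_*$ consist of the columns of $\MPi_k$ and $\MPi_*$ indexed by
  $\Supp^{(n)}_i$. The row vector $\M{y}_k = \M{B}_k(i,:)\,\M{P}_k$
  consists of fitted values on $\Supp$, so it tends to
  $\M{B}_*(i,:)\,\M{P}_*$ by \eqref{eq:fitted}. By Lemma~\ref{lem:rank},
  $\M{P}_*\M{P}_*\Tra$ is invertible. Hence so is $\M{P}_k\M{P}_k\Tra$ for
  large $k$, and
  \begin{equation}\label{eq:recover}
    \M{B}_k(i,:) = \M{y}_k \M{P}_k\Tra
    \bigl( \M{P}_k \M{P}_k\Tra \bigr)^{-1} \to \M{B}_*(i,:).
  \end{equation}
  The column sums of $\M{B}_k$ thus tend to $\Vl_* > 0$, and its normalized
  columns tend to those of $\M{A}^{(n)}_*$. This completes the induction.

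  Finally, $\TM_{k,n}$ satisfies \eqref{eq:opt} in mode $n$, and the
  left-hand side of \eqref{eq:opt} is continuous at $\TM_*$ because the
  denominators in \eqref{eq:Phi} are positive there. So $\TM_*$ satisfies
  \eqref{eq:opt} in every mode and is a KKT point.
\end{proof}

The condition offered in \cite[Assumption~3.2]{ChKo12} for verifying strict
convexity is precisely the conclusion of Lemma~\ref{lem:rank}. If one
starts from that condition at $\TM_*$, then Lemma~\ref{lem:rank} can be
skipped, and strict convexity never enters the proof.

\section{The Scope of the Argument}
\label{sec:scope}

\subsection{The Last Two Modes}

Because \eqref{eq:fitted} was obtained without strict convexity, we easily
recover for CP-APR the refinement known from \cite{GrSc00,Ts01}. We use the
identity
\begin{equation}\label{eq:mass}
  \sum_{ir} b^{(n)}_{ir} \bigl( 1 - \phi^{(n)}_{ir} \bigr)
  = \sum_r \lambda_r - \sum_\mi x_\mi ,
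\end{equation}
which follows from \eqref{eq:Phi} in every mode. Incidentally,
\eqref{eq:opt} and \eqref{eq:mass} show that the weights sum to
$\sum_\mi x_\mi$ after every update, so the iterates are bounded and limit
points exist.

\begin{proposition}\label{prop:two}
  In Theorem~\ref{thm:main}, it suffices that $f_1,\dots,f_{N-2}$ be
  strictly convex. In particular, no strict convexity is needed for
  matrices.
\end{proposition}

\begin{proof}
  The proof above gives \eqref{eq:fitted}, the limit
  $\TM_{k,N-2} \to \TM_*$, and \eqref{eq:opt} at $\TM_*$ for $n \leq N-2$.
  In mode $N$, \eqref{eq:opt} holds at every $\TM_k$ with $k \geq 1$, and
  hence at $\TM_*$.

  The matrix $\MPhi^{(N-1)} \leq \M{E}$ of $\TM_{k,N-1}$ depends only on the
  fitted values on $\Supp$ and on factors shared with $\TM_{k,N-2}$. Both
  converge to those of $\TM_*$, so $\MPhi^{(N-1)}_* \leq \M{E}$. At $\TM_*$,
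  the right-hand side of \eqref{eq:mass} is zero, by the case $n = N$. For
  $n = N-1$ the terms on the left are nonnegative, so they all vanish. This
  is \eqref{eq:opt} in mode $N-1$.
\end{proof}

\subsection{Other Convex Losses}

Chi and Kolda remark that their theorem extends to the beta divergences
with $1 < \beta \leq 2$. Up to a constant, the loss is then
$\ell_\mi(m) = m^\beta/\beta - x_\mi m^{\beta-1}/(\beta-1)$, which is
covered by the following statement.

\begin{proposition}\label{prop:beta}
  Replace the losses in \eqref{eq:f} by functions
  $\ell_\mi : [0,\infty) \to \mathbb{R}$ that are continuous, strictly
  convex, bounded below, and differentiable on $(0,\infty)$. Then
  Theorem~\ref{thm:main} holds provided $f$ is differentiable at $\TM_*$.
\end{proposition}

\begin{proof}
  Take $\Supp$ to be the set of all indices, and let $J_\mi(m,m') \geq 0$
  be the left-hand side of \eqref{eq:scalar}. As in
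  Lemma~\ref{lem:midpoint}, an update decreases $f$ by at least
  $\sum_\mi J_\mi(m_\mi,m'_\mi)$, so each of these terms tends to zero. The
  function $J_\mi$ is continuous and is positive for $m' \neq m$. It grows
  as $m'$ moves away from $m$, since its derivative in $m'$ is
  $\ell_\mi'(m') - \ell_\mi'((m+m')/2)$. Thus $|m'-m| \geq \epsilon > 0$
  implies $J_\mi(m,m') \geq J_\mi(m, m \pm \epsilon)$, with the sign of
  $m'-m$. When $m$ converges, this can happen only finitely often.
  Induction on $n$ now gives the limits in \eqref{eq:fitted}, which may
  here be zero.

  In Lemma~\ref{lem:rank}, $f_n$ is now constant in $t$, so the lemma still
  holds, and \eqref{eq:recover} gives $\TM_{k,n} \to \TM_*$. By continuity
  of the losses, $\M{B}^{(n)}_*$ minimizes $f_n$ at $\TM_*$ for every $n$.
  The chain rule argument of \S\ref{sec:problem}, with $\nabla f_n$ in
  place of $\M{E} - \MPhi^{(n)}$, gives the KKT conditions.
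\end{proof}

\subsection{A Cycle Without Strict Convexity}

We return to the Poisson loss. For $N = 3$, Proposition~\ref{prop:two}
assumes strict convexity in a single mode, and this assumption cannot be
omitted. Let $\M{s} = (1,-1)\Tra$ and $x_\mi = 2 + s_{i_1} s_{i_2} s_{i_3}$.
Take $R = 4$, $\Vl = 4\M{e}$, and
\[
  \M{U} = \frac12 \begin{bmatrix} 1&1&1&1 \\ 1&1&1&1 \end{bmatrix}, \quad
  \M{V} = \begin{bmatrix} 1&1&0&0 \\ 0&0&1&1 \end{bmatrix}, \quad
  \M{W} = \begin{bmatrix} 1&0&1&0 \\ 0&1&0&1 \end{bmatrix}.
\]
Listing models by their factors and labeling each arrow by its mode,
consider the two sweeps
\begin{align*}
  (\M{V},\M{U},\M{W}) &\xrightarrow{1} (\M{U},\M{U},\M{W})
  \xrightarrow{2} (\M{U},\M{U},\M{W}) \xrightarrow{3} (\M{U},\M{U},\M{U}),\\
  (\M{U},\M{U},\M{U}) &\xrightarrow{1} (\M{V},\M{U},\M{U})
  \xrightarrow{2} (\M{V},\M{U},\M{U}) \xrightarrow{3} (\M{V},\M{U},\M{W}).
\end{align*}
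All fitted values of all these models equal $2$. By \eqref{eq:Phi}, column
$r$ of $\MPhi^{(n)}$ is therefore
\[
  \M{e} + \tfrac12 \, \M{s} \prod_{p \neq n} \M{s}\Tra \M{a}^{(p)}_r .
\]
Since $\M{s}\Tra\M{U} = 0$, we have $\MPhi^{(n)} = \M{E}$ whenever a factor
other than the $n$th is $\M{U}$. This is the case after every arrow, so
each arrow is an exact update. Repeating the two sweeps gives a run of
Algorithm~\ref{alg:cpapr} for which $(\M{V},\M{U},\M{W})$ is a limit point
with positive weights. At that point $\M{a}^{(2)}_1 > 0$, so the KKT
conditions require $\partial f/\partial \M{a}^{(2)}_1$ to be a multiple of
$\M{e}$. But it equals $-2\M{s}$.

\section{Conclusions \& Future Work}

We have derived the convergence theorem for CP-APR from two formulas. The
midpoint identity \eqref{eq:scalar} controls the fitted values at the
nonzero counts, and the inversion \eqref{eq:recover} passes this control to
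the factors. Strict convexity serves only to make the inverse exist, and
positive weights serve only to make the normalization continuous.

Two questions are left unanswered here. Our cycle depends on an unfavorable
choice among tied minimizers, and a suitable tie-breaking rule might make
strict convexity unnecessary. Also, like the theorem of \cite{ChKo12}, our
results concern exact updates. Lemma~\ref{lem:midpoint} needs only that the
new block be no worse than the midpoint of its step, so it may be useful
for the truncated inner iterations used in practice.

\end{document}
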